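# On the Convexity Radius of the Stiefel Manifold: A sharp Hessian bound and an explicit focal point before half the injectivity radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic balls are convex as long as their radius stays below the convexity radius of the manifold, which is at most half the injectivity radius. We determine this quantity for the Stiefel manifold $St(n,p)$, $2\le p\le n-2$, under the canonical metric. Rentmeesters' curvature bound and the cut point constructed by Stoye and Zimmermann place it between ca. $0.4472\pi$ and ca. $0.4566\pi$. Neither bound is sharp. The convexity radius is the first positive root of
$$\tan^2\big(\tfrac{t}{\sqrt2}\big)+\tfrac{t}{\sqrt2}\tan\big(\tfrac{t}{\sqrt2}\big)=4,$$
which is ca. $0.4506\pi$ and strictly less than half the injectivity radius. More generally, at every distance below the injectivity radius we find the best lower bound for the Hessian of the squared distance function. It is attained along the geodesic of Stoye and Zimmermann and, up to isometry, along no other. Finally, we determine the smallest ratio of convexity radius to injectivity radius among all compact normal homogeneous spaces. It is ca. $0.4891$ and is attained by a Berger sphere.

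**Keywords:** Stiefel manifold, Convexity radius, Canonical metric, Focal points, Jacobi fields, Normal homogeneous spaces

## 1 Introduction

The Stiefel manifold $St(n,p)$ consists of the real $n\times p$ matrices with orthonormal columns. Algorithms that average or interpolate such matrices rely on two radii. The injectivity radius $i$ tells how far geodesics remain unique shortest paths. The convexity radius $\operatorname{conv}$ tells how large a ball may be if shortest paths between its points are to be unique and to stay inside it. Rates of convergence depend, in addition, on lower bounds for the Hessian of the squared distance.

We work with the canonical metric [6] and assume $2\le p\le n-2$. The sectional curvature is then at most $\frac54$ [17], which gives Rentmeesters' bound $i(St(n,p))\ge\sqrt{4/5}\,\pi$ [12]. Stoye and Zimmermann [15] computed the Jacobi fields along one geodesic of $St(4,2)$ and found a conjugate point at length $t_1\approx2.8691$. Absil and Mataigne [1] found the same length independently and conjectured that it is the injectivity radius. The later work [14] determines the injectivity radius for a range of related metrics, which does not include the canonical one. For the convexity radius, these results give
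$$
1.4050\approx\frac{\pi}{\sqrt5}\le\operatorname{conv}(St(n,p))\le\frac{t_1}{2}\approx1.4345. \tag{1}
$$
We are not aware of better published bounds.

In the summary of [15], the authors expect the extreme cases for conjugate points and cut points to occur already on $St(4,2)$. We prove that their geodesic is extremal in a stronger sense. At *every* length $r<t_1$, it minimizes the smallest eigenvalue of the Hessian of the squared distance, and it is the only minimizer up to isometry (Theorem 4.1). The resulting bound has the following consequences.

- It changes sign at $t_f\approx1.41575$. This number is the convexity radius, so both inequalities in (1) are strict.
- It remains finite up to $t_1$. This gives the conjectured value $i(St(n,p))=t_1$, which we need in order to compare the two radii.
- A weighted center of mass can fail to be unique for three points in a ball whose radius is less than half the injectivity radius (Corollary 4.2).

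Berger [3] remarked that no compact manifold with $\operatorname{conv}<\frac12 i$ had been exhibited. Dibble [4] constructed such manifolds by modifying hyperbolic metrics, and showed that the ratio $\operatorname{conv}/i$ can be arbitrarily small. The Stiefel manifolds are examples that are homogeneous and nonnegatively curved, with ratio ca. $0.4934$. This raises the question of how small the ratio can be for a quotient of a compact Lie group with a bi-invariant metric. Theorem 5.2 gives the exact minimum, which is ca. $0.4891$.

**Organization.** Section 2 collects the required facts on radii, quotients and the Stiefel manifold. In Section 3, we prove a Hessian bound for normal homogeneous spaces. In Section 4, we apply it to $St(n,p)$ and construct a focal point at the smallest possible distance. Section 5 treats the ratio of the two radii, and Section 6 summarizes the results.

**Notation.**

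| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Riemannian metric and its norm |
| $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_2$ | Frobenius norm and operator norm |
| $i(\mathcal M)$, $\operatorname{conv}(\mathcal M)$ | injectivity radius and convexity radius |
| $r_c$, $r_f$ | conjugate radius and focal radius |
| $\ell$ | length of a shortest nontrivial geodesic loop |
| $\mathfrak h$, $\mathfrak m$ | vertical and horizontal space of a quotient |

## 2 Background theory

### 2.1 Radii of a Riemannian manifold

Let $\mathcal M$ be a compact connected Riemannian manifold of positive dimension. We follow [4] and [5].

**Definition 2.1 (Convexity radius).** A subset of $\mathcal M$ is strongly convex if any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in the subset. The convexity radius is the largest $R$ such that all open balls of radius less than $R$ are strongly convex.

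**Definition 2.2 (Conjugate and focal radius).** Let $\gamma$ be a unit-speed geodesic and let $J\not\equiv0$ be a Jacobi field normal to $\gamma$ with $J(0)=0$. For $t>0$, we call $\gamma(t)$ a conjugate point if $J(t)=0$, and a focal point if $\|J\|'(t)=0$. The infima of such $t$, over all $\gamma$ and $J$, are $r_c$ and $r_f$.

**Theorem 2.3 (Klingenberg; Dibble [4, Cor. 2.2, Lemma 2.5, Thm. 2.6]).** It holds
$$
i(\mathcal M)=\min\{r_c,\tfrac12\ell\},\qquad \operatorname{conv}(\mathcal M)=\min\{r_f,\tfrac14\ell\},\qquad r_f\le\tfrac12r_c .
$$

Let $v\in T_o\mathcal M$ and $\gamma(t)=\operatorname{Exp}_o(tv)$ for $t\in[0,1]$. The index form of $\gamma$ is
$$
\mathcal I(X)=\int_0^1\|D_tX\|^2-\langle R(\dot\gamma,X)\dot\gamma,X\rangle\,dt .
$$
It is positive definite on the fields vanishing at both ends if and only if $\gamma$ has no conjugate point in $(0,1]$. In that case,
$$
S_v(\xi):=\min\{\mathcal I(X)\mid X(0)=0,\ X(1)=\xi\}=\langle D_tJ(1),J(1)\rangle ,
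$$
where $J$ is the Jacobi field with these boundary values [5, Chap. 10, 11]. Thus $\gamma(1)$ is a focal point exactly if $S_v(\xi)=0$ for some nonzero $\xi\perp\dot\gamma(1)$. For $\|v\|<i(\mathcal M)$, the quadratic form $S_v$ is the Hessian of $\frac12\operatorname{dist}(o,\cdot)^2$ at $\gamma(1)$.

### 2.2 Quotient manifolds

Let $\mathcal G$ be a compact connected Lie group with a bi-invariant metric and let $\mathcal H$ be a closed subgroup. With the quotient metric, $\mathcal G/\mathcal H$ is called a *compact normal homogeneous space*. The Lie algebra splits orthogonally as $\mathfrak g=\mathfrak h\oplus\mathfrak m$. The geodesics through the base point are $t\mapsto\exp(tv)\mathcal H$ with $v\in\mathfrak m$.

For such $v$, we set
$$
T=[v,\cdot\,]\colon\mathfrak g\to\mathfrak g,\qquad Y=\tfrac12(-T^2)^{1/2}.
$$
The operator $T$ is skew-symmetric and maps $\mathfrak h$ into $\mathfrak m$. The operator $Y$ is positive semidefinite and commutes with $T$.

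Translation by $\exp(tv)$ identifies vector fields along the geodesic with curves $X$ in $\mathfrak m$. By O'Neill's formulas [9], $D_tX=X'+\frac12(TX)_{\mathfrak m}$, and the curvature term is $\frac14\|(TX)_{\mathfrak m}\|^2+\|(TX)_{\mathfrak h}\|^2$. Hence
$$
\mathcal I(X)=\int_0^1\|X'\|^2+\langle TX,X'\rangle-\|(TX)_{\mathfrak h}\|^2\,dt. \tag{2}
$$
The associated Jacobi equation is studied by Ziller [16].

### 2.3 The Stiefel manifold

Under the canonical metric, $St(n,p)=SO(n)/SO(n-p)$ is normal homogeneous for the inner product $\frac12\operatorname{tr}(Z_1^TZ_2)$, see [6]. The elements of $\mathfrak m$ and $\mathfrak h$ are
$$
\Omega=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&F\end{bmatrix},
$$
with $A$ and $F$ skew-symmetric. The matrix $\Omega$ represents the tangent vector $\Delta=UA+U^\perp B$, and $\|\Delta\|^2=\frac12\|A\|_F^2+\|B\|_F^2$. The shortest geodesic loops have length $\ell=2\pi$ ([1, Thm. 6.1], [14, Thm. 3.4]).

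## 3 On focal points and a bound for the Hessian

In this section, $\mathcal G/\mathcal H$ is any compact normal homogeneous space and $v\in\mathfrak m$. If $\|Y\|_2<\pi$, we define
$$
P=Y\cot Y,\qquad Q(\xi,C)=\langle P(\xi+C),\xi+C\rangle-\langle TC,\xi\rangle ,
$$
where $y\cot y$ has the value $1$ at $y=0$.

We first reduce the index form to $Q$. The idea of lifting the index form along a submersion is due to O'Neill [10].

**Lemma 3.1.** The geodesic with velocity $v$ has no conjugate point in $(0,1]$ if and only if $\|Y\|_2<\pi$ and $\langle PC,C\rangle>0$ for all nonzero $C\in\mathfrak h$. In this case,
$$
S_v(\xi)=\min_{C\in\mathfrak h}Q(\xi,C)\qquad\text{for all }\xi\in\mathfrak m .
$$

*Proof.* Let $Z=X+C$ be a curve in $\mathfrak m\oplus\mathfrak h$ with $Z(0)=0$, and put
$$\mathcal E(Z)=\int_0^1\|Z'\|^2+\langle TZ,Z'\rangle\,dt.$$
We have $\langle TC,C'\rangle=0$ and $\langle TC,X'\rangle=\frac{d}{dt}\langle TC,X\rangle+\langle TX,C'\rangle$. Comparison with (2) gives
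$$
\mathcal I(X)+\int_0^1\|C'+(TX)_{\mathfrak h}\|^2dt=\mathcal E(Z)-\langle TC(1),X(1)\rangle. \tag{3}
$$
With $\tilde Z=e^{tT/2}Z$, it holds $\mathcal E(Z)=\int_0^1\|\tilde Z'\|^2-\|Y\tilde Z\|^2dt$. For $0\le y<\pi$ and a scalar function with $f(0)=0$,
$$
\int_0^1 f'^2-y^2f^2\,dt=y\cot y\;f(1)^2+\int_0^1\big(f'-y\cot(yt)f\big)^2dt .
$$
If $\|Y\|_2<\pi$, diagonalizing $Y$ therefore yields
$$
\mathcal E(Z)\ge\langle PZ(1),Z(1)\rangle , \tag{4}
$$
with equality for exactly one curve with a prescribed value $Z(1)$.

Assume that the two conditions of the lemma hold. Given $X$ with $X(0)=0$, choose $C$ with $C(0)=0$ and $C'=-(TX)_{\mathfrak h}$. Then (3) and (4) give $\mathcal I(X)\ge Q(X(1),C(1))$. If $X(1)=0$, the right-hand side is nonnegative, and $\mathcal I(X)=0$ forces first $C(1)=0$ and then $Z\equiv0$. So there is no conjugate point, and $S_v(\xi)\ge\min_CQ(\xi,C)$. The reverse inequality follows by inserting into (3) the curve that gives equality in (4) with endpoint $\xi+C$.

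Now assume that one of the conditions fails. Then there is a curve $Z\not\equiv0$ with $Z(0)=0$, $Z(1)\in\mathfrak h$ and $\mathcal E(Z)\le0$. If $\|Y\|_2\ge\pi$, take $\tilde Z=\sin(\pi t)z$ for a top eigenvector $z$ of $Y$. Otherwise, use the equality case of (4). The component $X$ of this curve is not identically zero, since otherwise $\mathcal E(Z)=\int\|C'\|^2>0$. By (3), $\mathcal I(X)\le0$, so there is a conjugate point. $\square$

For fixed $C$, the minimum over $\xi$ can be computed once the constraint $\xi\in\mathfrak m$ is relaxed to $\xi\perp C$.

**Lemma 3.2.** Let $T$ be a skew-symmetric operator on a Euclidean space with $\|Y\|_2<\pi$, and define $P$ and $Q$ as above. Let $\lambda$ be smaller than all eigenvalues of $P$, and put $W=(P-\lambda)^{-1}$. For every unit vector $C$,
$$
\min_{\xi\perp C}\big(Q(\xi,C)-\lambda\|\xi\|^2\big)=\lambda+\frac1{\langle WC,C\rangle}-\langle Y^2WC,C\rangle. \tag{5}
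$$

*Proof.* Put $Z=\xi+C$, $m=1/\langle WC,C\rangle$ and $b=mC+\frac12TC$. Since $\langle Z,C\rangle=1$, the expression to be minimized equals
$$
\lambda+2m+\langle W^{-1}Z,Z\rangle-2\langle b,Z\rangle\ \ge\ \lambda+2m-\langle Wb,b\rangle .
$$
The operator $WT$ is skew-symmetric, so $\langle Wb,b\rangle=m+\langle Y^2WC,C\rangle$. Equality holds at $Z=Wb$, which satisfies $\langle Z,C\rangle=1$. $\square$

The worst case in (5) turns out to be three-dimensional.

**Definition 3.3 (Model).** Let $a>0$ and $0<s<1$. The $(a,s)$-model is a Euclidean space with an orthonormal basis $e_0,e_1,e_2$, the operator
$$
Te_0=0,\qquad Te_1=2a\,e_2,\qquad Te_2=-2a\,e_1,
$$
and the unit vectors
$$
C_0=\sqrt s\,e_1+\sqrt{1-s}\,e_0,\qquad E=\sqrt{1-s}\,e_1-\sqrt s\,e_0 .
$$
A vector $v\in\mathfrak m$ *contains* the model if there are such $e_0,e_1,e_2\in\mathfrak g$ for $T=[v,\cdot\,]$, with $C_0\in\mathfrak h$ and $E,e_2\in\mathfrak m$.

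In that case all three vectors are orthogonal to $v$, because $e_1,e_2$ lie in the range of $T$ and $C_0\in\mathfrak h$.

Let $\alpha(s)\in(0,\frac\pi2)$ and $\omega(s)\in(\frac\pi2,\pi)$ be the unique solutions of
$$
s\tan\alpha\,\big((1-s)\alpha+s\tan\alpha\big)=1,\qquad 1-s+s\,\omega\cot\omega=0. \tag{6}
$$
For $a<\omega(s)$, put $\eta=a\cot a$ and $\delta=1-s+s\eta>0$. In the model,
$$
Q(xE+ye_2,\,zC_0)=\delta z^2+\big(s+(1-s)\eta\big)x^2+\eta y^2-2z\sqrt s\,\big(\sqrt{1-s}\,(1-\eta)x+ay\big).
$$
The minimum over $z$ is the quadratic form in $(x,y)$ with matrix
$$
M(a,s)=\frac1\delta\begin{bmatrix}\eta&-as\sqrt{1-s}\,(1-\eta)\\-as\sqrt{1-s}\,(1-\eta)&\eta\delta-sa^2\end{bmatrix}. \tag{7}
$$
Let $\lambda(a,s)$ be its smaller eigenvalue. The lower right entry shows that
$$\lambda(a,s)\le\eta-sa^2/\delta<\eta.$$
For $a<\frac\pi2$, the upper left entry is positive and
$$
\det M(a,s)=\frac{\eta^2}{\delta}\Big(1-s\tan a\,\big((1-s)a+s\tan a\big)\Big).
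$$
For $a\ge\frac\pi2$, we have $\eta\le0$. Hence $\lambda(a,s)$ has the same sign as $\alpha(s)-a$.

**Theorem 3.4 (Hessian bound).** Let $0<s<1$ and $0<a<\omega(s)$. Suppose that $v\in\mathfrak m$ satisfies
$$
\|Y\|_2\le a,\qquad \|YC\|^2\le sa^2\|C\|^2\quad\text{for all }C\in\mathfrak h. \tag{8}
$$
Then the geodesic with velocity $v$ has no conjugate point in $(0,1]$, and
$$
S_v(\xi)\ge\lambda(a,s)\|\xi\|^2\qquad\text{for all }\xi\in\mathfrak m .
$$
If equality holds for some $\xi\neq0$, then $\|Y\|_2=a$ and $\|YC\|^2=sa^2$ for some unit vector $C\in\mathfrak h$. If $v$ contains the $(a,s)$-model, then equality holds for some nonzero $\xi\in\operatorname{span}(E,e_2)$.

*Proof.* Let $C\in\mathfrak h$ be a unit vector, and let $f$ be increasing and strictly convex on $[0,a^2]$. The function lies below its chord, so (8) gives
$$
\langle f(Y^2)C,C\rangle\le f(0)+\frac{f(a^2)-f(0)}{a^2}\|YC\|^2\le(1-s)f(0)+sf(a^2). \tag{9}
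$$
The right-hand side is the value of $\langle f(Y^2)C_0,C_0\rangle$ in the model. Equality in (9) requires that $\|YC\|^2=sa^2$ and that $a$ is an eigenvalue of $Y$.

The function
$$\psi(u)=\sqrt u\cot\sqrt u=1-\sum_{j\ge1}2\zeta(2j)\pi^{-2j}u^j$$
is decreasing and strictly concave on $[0,\pi^2)$. With $f=-\psi$, we obtain $\langle PC,C\rangle\ge\delta>0$. By Lemma 3.1, there is no conjugate point.

Let $\lambda=\lambda(a,s)$. Since $\lambda<\eta=\psi(a^2)$, the functions $1/(\psi(u)-\lambda)$ and $u/(\psi(u)-\lambda)$ are increasing and strictly convex on $[0,a^2]$. By (9), the right-hand side of (5) is at least as large for $C$ as it is for $C_0$ in the model. There it is nonnegative, by Lemma 3.2 and the definition of $\lambda(a,s)$.

By homogeneity, $Q(\xi,C)\ge\lambda\|\xi\|^2$ for all $\xi\in\mathfrak m$ and all nonzero $C\in\mathfrak h$. Moreover, $Q(\xi,0)\ge\eta\|\xi\|^2$. Lemma 3.1 now gives the bound.

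If equality holds for $\xi\ne0$, the minimizing $C$ is nonzero because $\eta>\lambda$. After normalization, it must give equality in (9). Finally, if $v$ contains the model, Lemma 3.1 shows that $S_v$ is bounded above by the form (7) on $\operatorname{span}(E,e_2)$. This proves the last claim. $\square$

**Corollary 3.5.** Let $\kappa>0$ and $0<s<1$. Suppose that every $v\in\mathfrak m$ satisfies (8) with $a=\kappa\|v\|$, and that some unit vector contains the $(\kappa,s)$-model. Then
$$
r_f=\alpha(s)/\kappa,\qquad r_c=\omega(s)/\kappa .
$$

*Proof.* The lower bounds follow from Theorem 3.4 and the sign of $\lambda(a,s)$. Along the given unit vector, the equality case produces a focal point at $a=\alpha(s)$. At $a=\omega(s)$ we have $\langle PC_0,C_0\rangle=0$, so Lemma 3.1 produces a conjugate point. $\square$

## 4 Explicit construction of a focal point under the canonical metric

Let $2\le p\le n-2$. We first verify (8) on $St(n,p)$ with $s=\frac12$ and $a=\|\Delta\|/\sqrt2$.

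Let $\pm\mathrm i\theta_j$, with $\theta_1\ge\theta_2\ge\dots\ge0$, be the eigenvalue pairs of $\Omega$. Then $\|\Delta\|^2=\sum_j\theta_j^2$. The eigenvalues of $T=[\Omega,\cdot\,]$ are the sums of two eigenvalues of $\Omega$ with different indices. Therefore,
$$
\|Y\|_2=\frac{\theta_1+\theta_2}{2}\le\frac{\|\Omega\|_F}{2}=\frac{\|\Delta\|}{\sqrt2}. \tag{10}
$$
For $C=\operatorname{diag}(0,F)$, the commutator $TC$ has the lower left block $-FB$ and vanishing diagonal blocks. The nonzero singular values of $F$ come in pairs, so $\|F\|_2^2\le\frac12\|F\|_F^2=\|C\|^2$. Hence
$$
\|YC\|^2=\tfrac14\|FB\|_F^2\le\tfrac14\|B\|_F^2\|C\|^2\le\tfrac14\|\Delta\|^2\|C\|^2. \tag{11}
$$
This proves (8).

Equality in (11) for some $C\ne0$ forces $A=0$, and then the nonzero $\theta_j$ are the nonzero singular values of $B$. Equality in (10) forces $\theta_1=\theta_2=a$ and $\theta_j=0$ for $j\ge3$. After an isometry, both equalities together therefore imply
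$$
A=0,\qquad B=a\begin{bmatrix}I_2&0\\0&0\end{bmatrix}. \tag{12}
$$
This is the geodesic of Stoye and Zimmermann. Indeed, their matrix $B=\frac12\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ is $1/\sqrt2$ times a rotation, which can be absorbed into $U^\perp$.

Next, we show that (12) contains the model. It suffices to write down the rows and columns $1,2,p+1,p+2$, where $\Omega=a\left[\begin{smallmatrix}0&-I_2\\I_2&0\end{smallmatrix}\right]$. With $N=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, set
$$
e_0=\frac1{\sqrt2}\begin{bmatrix}N&0\\0&N\end{bmatrix},\quad
e_1=\frac1{\sqrt2}\begin{bmatrix}-N&0\\0&N\end{bmatrix},\quad
e_2=-\frac1{\sqrt2}\begin{bmatrix}0&N\\N&0\end{bmatrix}. \tag{13}
$$
These matrices are orthonormal, and block multiplication gives $Te_0=0$, $Te_1=2ae_2$ and $Te_2=-2ae_1$. Furthermore, $C_0=\operatorname{diag}(0,N)$ lies in $\mathfrak h$, while $E=\operatorname{diag}(-N,0)$ and $e_2$ lie in $\mathfrak m$. Up to scaling, $E$ and $e_2$ are the directions $W_1$ and $W_2$ that produce the conjugate point in [15].

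Corollary 3.5 now applies with $\kappa=1/\sqrt2$. For $s=\frac12$, the equations (6) read
$$
\tan^2\alpha+\alpha\tan\alpha=4,\qquad\omega\cos\omega+\sin\omega=0 .
$$
Evaluating the left-hand sides gives
$$
1<\alpha(\tfrac12)<1.01,\qquad 2.02<\omega(\tfrac12)<2.03. \tag{14}
$$
Thus $r_c=\sqrt2\,\omega(\frac12)=t_1<\pi$ and $r_f=\sqrt2\,\alpha(\frac12)<\frac12t_1$. Since $\ell=2\pi$, Theorem 2.3 identifies these numbers with the injectivity radius and the convexity radius. In particular, $S_\Delta$ is the Hessian of half the squared distance whenever $\|\Delta\|<t_1$. Altogether, we have shown the following.

**Theorem 4.1.** Let $2\le p\le n-2$ and equip $St(n,p)$ with the canonical metric.

1. The convexity radius is the first positive root $t_f\approx1.41575$ of
$$
\tan^2\big(\tfrac{t}{\sqrt2}\big)+\tfrac{t}{\sqrt2}\tan\big(\tfrac{t}{\sqrt2}\big)=4 .
$$
The injectivity radius is $t_1$, and
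$$
\frac{\pi}{\sqrt5}<\operatorname{conv}(St(n,p))<\frac12\,i(St(n,p)).
$$

2. Let $\Delta=UA+U^\perp B$ have length $r\in(0,t_1)$. At $\operatorname{Exp}_U(\Delta)$, every eigenvalue of the Hessian of $\frac12\operatorname{dist}(U,\cdot)^2$ is at least the smaller eigenvalue $\Lambda(r)$ of
$$
\frac1{1+\eta}\begin{bmatrix}2\eta&-\frac r2(1-\eta)\\-\frac r2(1-\eta)&\eta(1+\eta)-\frac{r^2}2\end{bmatrix},\qquad \eta=\tfrac r{\sqrt2}\cot\big(\tfrac r{\sqrt2}\big).
$$

3. The value $\Lambda(r)$ is attained if and only if $A=0$ and $B$ has rank two with equal nonzero singular values.

For small $r$, we have $\Lambda(r)=1-\frac13\cdot\frac54r^2+O(r^4)$. So the maximal sectional curvature, the convexity radius and the injectivity radius appear as the second-order term, the zero and the pole of a single function.

By Afsari's theorem [2], data in a ball of radius less than $\frac12\min\{i(\mathcal M),\pi/\sqrt K\}$ have a unique center of mass, where $K>0$ bounds the sectional curvature from above. The focal point shows that the curvature term cannot be omitted on the Stiefel manifold.

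**Corollary 4.2.** Under the assumptions of Theorem 4.1, there are points $V_+,V_-,V_0$ in a ball of radius less than $\frac12i(St(n,p))$ such that
$$
f_w=\operatorname{dist}(\cdot,V_+)^2+\operatorname{dist}(\cdot,V_-)^2+w\operatorname{dist}(\cdot,V_0)^2
$$
has more than one global minimizer for all sufficiently small $w>0$.

*Proof.* Let $\gamma$ be the unit-speed geodesic from $\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$ in the direction (12). It is closed and has length $2\sqrt2\pi$. The group $\Gamma=O(2)\times O(p-2)\times O(n-p-2)$ acts isometrically by
$$
U\mapsto\operatorname{diag}(R_0,R_1,R_0,R_2)\,U\operatorname{diag}(R_0,R_1)^T .
$$
It fixes $\gamma(0)$, and the only fixed tangent vectors there are the multiples of $\dot\gamma(0)$. Hence $\gamma$ is a connected component of the fixed-point set. The vectors $E$ and $e_2$ are multiplied by $\det R_0$.

Put $\rho=t_1/2>t_f$. At $\gamma(\rho)$, the Hessian of $\operatorname{dist}(\gamma(0),\cdot)^2$ is negative on a unit vector $\xi\in\operatorname{span}(E,e_2)$, which is normal to $\gamma$. For small $\varepsilon>0$, the points $V_\pm=\operatorname{Exp}_{\gamma(\rho)}(\pm\varepsilon\xi)$ therefore have distance $\rho-3\sigma$ from $\gamma(0)$, with a small $\sigma>0$. Set $V_0=\gamma(-\rho-\sigma)$. All three points lie within distance $\rho-\sigma$ of $\gamma(-2\sigma)$, and $f_w$ is $\Gamma$-invariant.

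The only minimizer of $f_0$ is the midpoint $\gamma(\rho)$, and $f_0$ is smooth near it. The minimizers of $f_w$ tend to this point as $w\to0$. Suppose that $w$ is small and that the minimizer is unique. It is then fixed by $\Gamma$, so it equals $\gamma(t)$ with $|t-\rho|<\sigma$.

Both arcs of $\gamma$ from $\gamma(t)$ to $V_0$ are longer than $t_1$. They contain conjugate points and do not minimize. A minimizing geodesic from $\gamma(t)$ to $V_0$ is thus not fixed by $\Gamma$, so there are at least two of them.

On the other hand, let $\Delta$ be the starting velocity of any such geodesic on $[0,1]$. Since $\gamma(t)$ minimizes $f_w$, the first variation formula gives $\operatorname{grad}f_0(\gamma(t))=2w\Delta$ (a standard argument, cf. [8]). So $\Delta$ is unique, which is a contradiction. $\square$

The canonical metric is the member $\beta=\frac12$ of the family $\|\Delta\|_\beta^2=\beta\|A\|_F^2+\|B\|_F^2$ from [7]. Curvature bounds leave the injectivity radius undetermined for $\frac13<\beta<\frac23$ [14]. Our argument also gives the convexity radius on the lower half of this interval.

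**Corollary 4.3.** For $2\le p\le n-2$ and $\frac13\le\beta<\frac12$, the convexity radius under the $\beta$-metric is
$$
\min\big\{\sqrt2\,\alpha(1-\beta),\ \tfrac\pi2\sqrt{2\beta}\big\},
$$
where $\alpha(\cdot)$ is defined by (6).

*Proof.* By [1, Sec. 3.1], the metric is normal homogeneous for $SO(n)\times SO(p)$ with squared norm $\frac12\|\Omega\|_F^2+\frac{\beta}{1-2\beta}\|\Psi\|_F^2$. The elements of $\mathfrak m$ and $\mathfrak h$ are
$$
v=\left(\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix},\,(2\beta-1)A\right),\qquad C=(\operatorname{diag}(D,F),D).
$$
Both components of $v$ have Frobenius norm at most $\sqrt2\|v\|$. As in (10), it follows that $\|Y\|_2\le\|v\|/\sqrt2$, and also that $\|[A,D]\|_F\le\|A\|_F\|D\|_F$. Using $2\|C\|^2=\|F\|_F^2+\|D\|_F^2/(1-2\beta)$ and the Cauchy–Schwarz inequality, we obtain
$$
\begin{aligned}
\|TC\|^2&=\beta\|[A,D]\|_F^2+\|FB-BD\|_F^2\\
&\le\beta\|A\|_F^2\|D\|_F^2+\tfrac12(\|F\|_F+\|D\|_F)^2\|B\|_F^2\le2(1-\beta)\|v\|^2\|C\|^2 .
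\end{aligned}
$$
So (8) holds with $s=1-\beta$ and $a=\|v\|/\sqrt2$.

For the direction (12), keep $e_1,e_2$ from (13), with vanishing second component. Let $C_0$ be the normalized element of $\mathfrak h$ with $F=N$ and $D=(2\beta-1)N$, padded with zeros. Then
$$\langle C_0,e_1\rangle=\sqrt s,\qquad e_1-\sqrt s\,C_0\in\mathfrak m,\qquad T(C_0-\sqrt s\,e_1)=0.$$
Hence (12) contains the model. The claim follows from Corollary 3.5, Theorem 2.3 and $\ell=2\pi\sqrt{2\beta}$ [14, Thm. 3.4]. $\square$

**Remark.** Under the Euclidean metric, $\beta=1$, there is no gap between the two radii. The sectional curvature is at most $1$ [17] and $\ell=2\pi$ [14]. Rauch's comparison theorem gives $r_f\ge\frac\pi2$ and $r_c\ge\pi$, so that $\operatorname{conv}=\frac\pi2=\frac12 i$.

## 5 On the smallest ratio of convexity radius and injectivity radius

On the Stiefel manifold, the ratio of the two radii is $\alpha(\frac12)/\omega(\frac12)\approx0.4934$. Define
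$$
\varrho_*=\min_{0<s\le1/2}\frac{\alpha(s)}{\omega(s)} .
$$
The quotient is continuous and tends to $\frac12$ as $s\to0$. From (6) we find $\alpha(\frac15)<1.26$ and $\omega(\frac15)>2.56$. By (14), the quotient at $s=\frac15$ is therefore smaller than at $s=\frac12$, where it is below $\frac12$. So the minimum is attained at some $s_*\in(0,\frac12)$, and $\varrho_*<\frac12$. Numerically, $s_*\approx0.2$ and $\varrho_*\approx0.4891$.

Put
$$
k=1/\varrho_*>2,\qquad\varphi(y)=\frac{\tan y}{y},\qquad g(y)=1-ky\cot(ky).
$$

**Lemma 5.1.** There are numbers $u_*>1$ and $w_*=1/u_*$ such that
$$
w_*\varphi(y)+u_*y^2\varphi(y)\le w_*+(2-w_*)g(y)\qquad\text{for }0\le y<\pi/k. \tag{15}
$$

*Proof.* Let $y_*=\alpha(s_*)=\omega(s_*)/k$, and define $u=1+(\varphi-1)/g$ and $w=y^2\varphi/g$. For $y$ near $y_*$, the number $s=1/g(y)$ lies in $(0,\frac12)$ and satisfies $\omega(s)=ky$. Hence $\alpha(s)\ge y$, which means
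$$
u(y)w(y)=s\tan y\,\big((1-s)y+s\tan y\big)\le1 .
$$
Equality holds at $y_*$, so $(uw)'(y_*)=0$. Set $u_*=u(y_*)$ and $w_*=w(y_*)$. Then
$$
\Phi:=g\cdot(w_*u+u_*w-2)=w_*(\varphi-1)+u_*y^2\varphi-(2-w_*)g
$$
vanishes at least to second order at $y_*$. We have to show that $\Phi\le0$.

We use the series for $\psi$ from Section 3 and
$$y\tan y=\sum_{j\ge1}2(4^j-1)\zeta(2j)(y/\pi)^{2j}.$$
For $|y|<\pi/k$, they give
$$
\Phi(y)=\sum_{j\ge1}2\zeta(2j)\,\big(c_j-(2-w_*)\big)\Big(\frac{ky}{\pi}\Big)^{2j},\qquad
c_j=\Big(\frac2k\Big)^{2j}\Big(u_*(1-4^{-j})+\frac{4w_*}{\pi^2}z_j\Big),
$$
where $z_j=(1-4^{-j-1})\zeta(2j+2)/\zeta(2j)$. Now
$$
\zeta(2j)(1-z_j)=\sum_{m\ge2\text{ even}}m^{-2j}+\sum_{m\ge3\text{ odd}}(1-m^{-2})\,m^{-2j}.
$$
The right-hand side shrinks by a factor of at least $4$ when $j$ increases by one. Since $\zeta(2j)/\zeta(2j+2)<2$, it follows that $0<1-z_{j+1}<\frac12(1-z_j)$. Thus the sequence $(z_j)$ is concave.

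Consequently, $(c_j)$ is the product of a geometric sequence and a positive concave sequence, and so it is log-concave. The indices with $c_j>2-w_*$ therefore form an interval, and the coefficients of $\Phi$ change sign at most twice.

By Descartes' rule of signs for power series [11, Part V, Chap. 1], $\Phi$ has at most two zeros in $(0,\pi/k)$, counted with multiplicity. So $y_*$ is its only zero there, and this zero is exactly double. Hence $\Phi$ does not change sign. As $y\to\pi/k<\pi/2$, it tends to $-\infty$. This proves (15). $\square$

**Theorem 5.2.** Every compact normal homogeneous space $\mathcal M$ of positive dimension satisfies
$$
\varrho_*\,i(\mathcal M)\le\operatorname{conv}(\mathcal M)\le\tfrac12\,i(\mathcal M).
$$
The lower bound is attained by a three-dimensional Berger sphere.

*Proof.* The upper bound is contained in Theorem 2.3.

*Lower bound.* Let $v\in\mathfrak m$ with $k\|v\|<r_c$. Lemma 3.1, applied to $kv$, gives $\|Y\|_2<\pi/k$ and $\langle g(Y)C,C\rangle<1$ for every unit vector $C\in\mathfrak h$. By (15),
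$$
w_*\langle\varphi(Y)C,C\rangle+u_*\langle Y^2\varphi(Y)C,C\rangle<2 .
$$
Since $u_*w_*=1$, the inequality of arithmetic and geometric means yields
$$
\langle\varphi(Y)C,C\rangle\,\langle Y^2\varphi(Y)C,C\rangle<1 .
$$
Because $\|Y\|_2<\frac\pi2$, the operator $P$ is positive definite, with inverse $\varphi(Y)$. Lemma 3.2 with $\lambda=0$ now shows that $Q$ is positive definite on $\mathfrak m\oplus\mathfrak h$. So $S_v$ is positive definite, and $r_f\ge\varrho_*r_c$. Since $\varrho_*<\frac12$, Theorem 2.3 gives the claim.

*Sharpness.* Let $s=s_*$ and $\mathcal G=S^3\times S^1$. Here $S^3$ is the group of unit quaternions with $\mathbf i,\mathbf j,\mathbf k$ orthonormal. The circle has radius $\sqrt{(1-s)/s}$ and unit tangent vector $e_0$. Let $\mathcal H=\{(e^{\mathbf i\phi},e^{\mathrm i\phi})\mid\phi\in\mathbb R\}$. Then $\mathcal G/\mathcal H$ is a Berger sphere, and $\mathfrak h$ is spanned by $C_0=\sqrt s\,\mathbf i+\sqrt{1-s}\,e_0$. The cut loci of these spaces were studied by Sakai [13]. We compute the radii directly.

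Every $v\in\mathfrak m$ satisfies $\|Y\|_2\le\|v\|$ and $\|YC_0\|^2=s\|Y\mathbf i\|^2\le s\|v\|^2$. The vector $\mathbf j$ contains the $(1,s)$-model, with $e_1=\mathbf i$ and $e_2=-\mathbf k$. By Corollary 3.5, $r_f=\alpha(s)$ and $r_c=\omega(s)$.

A geodesic loop corresponds to a nonzero vector
$$v=z(\sqrt{1-s}\,\mathbf i-\sqrt s\,e_0)+q,\qquad q\in\operatorname{span}(\mathbf j,\mathbf k),$$
with $\exp v\in\mathcal H$. Let $v_1$ be its quaternion component. The circle component of $\exp v$ has the angle $-zs/\sqrt{1-s}$.

- If $q=0$, the condition reads $z\in2\pi\sqrt{1-s}\,\mathbb Z$.
- If $q\neq0$, then $\|v_1\|$ is a positive multiple of $\pi$. For $\|v_1\|=\pi$, the angle would have to be an odd multiple of $\pi$, but its modulus is less than $\pi s/(1-s)<\pi$. Thus $\|v\|\ge2\pi$.

We conclude that $\ell=2\pi\sqrt{1-s}$.

For $\omega=\omega(s)$, the partial fraction expansion of the cotangent gives
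$$\frac1s=1-\omega\cot\omega\ge\frac{2\omega^2}{\pi^2-\omega^2}.$$
Since $s<\frac12$, this implies $\omega^2\le\pi^2/(1+2s)\le\pi^2(1-s)$. So $r_c\le\frac12\ell$ and $r_f\le\frac14\ell$. By Theorem 2.3, the ratio of the two radii is $\alpha(s_*)/\omega(s_*)=\varrho_*$. $\square$

## 6 Summary

For $2\le p\le n-2$ and the canonical metric, the geodesic of Stoye and Zimmermann is, up to isometry, the unique worst case for the Hessian of the squared distance at every length below the injectivity radius. Its first focal point lies at $t_f\approx1.41575$, and this is the convexity radius of $St(n,p)$. The curvature-based bound $\pi/\sqrt5$ can therefore be improved, but not as far as half the injectivity radius.

The ratio of the two radii, ca. $0.4934$, is close to the smallest value that a compact normal homogeneous space admits, which is $\varrho_*\approx0.4891$.

Two questions are not settled here. For the $\beta$-metrics with $\frac12<\beta<\frac23$, the inner product in the quotient description is indefinite, so Theorem 3.4 does not apply. For the canonical metric, the supremum of the radii that guarantee a unique center of mass lies in $[\pi/\sqrt5,\,t_1/2)$ by [2] and Corollary 4.2, but we have not determined its value.
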